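# Exact Limits on State Tails in Adaptive Control of Scalar Stochastic Linear Systems with Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siriya, Zhu, Nešić and Pu showed that bounded inputs can keep a scalar, marginally stable linear system mean square bounded when its parameters, including the control direction, are unknown. We determine how far this guarantee can be strengthened, as measured by the exponential decay rate of the state's tail, uniformly in time. The disturbances are i.i.d. of unknown scale, with a known even, positive, continuous density that decays faster than every exponential. We give a necessary and sufficient condition for an arbitrary assignment of rates to plants to be attained by one controller.

For Gaussian disturbances the condition has a closed form. A fraction $\eta(b)\le1$ of the known-parameter rate can be secured at every input gain $b$ if and only if
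$$\eta(b_1)+\eta(-b_2)\le\cosh\big(\tfrac12\log(b_1/b_2)\big)\quad\text{for all } b_1,b_2>0 .$$
Thus one half is attainable at all gains at once, whereas we prove that their least-squares controller attains at most one quarter, at every gain and excitation level. Within our class, the Gaussian is the only disturbance for which an unknown direction costs one half at every gain magnitude.

## I. Introduction

A saturated actuator can remove only a bounded amount of error per step. If the plant is marginally stable, every step spent pushing in the wrong direction must therefore be paid back later. Unbounded disturbances make this serious, because a rare disturbance sequence can displace the state and mislead the controller at the same time. It is natural to ask how rare large excursions can be made when the plant has to be learned.

For known plants, mean square boundedness under bounded inputs was established in [2], and exponential tails follow from drift analysis [3]. Siriya, Zhu, Nešić and Pu [1] proved mean square boundedness for unknown scalar plants with Gaussian disturbances. Their controller combines least squares, saturation and injected excitation, and needs neither parameter bounds nor the control direction. Later work gives high-probability bounds for multi-dimensional plants under further assumptions [4]–[6]. These guarantees come without a converse, so they do not say which tail rates are possible.

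Exact results exist for other criteria. Beneš, Karatzas and Rishel [7] solve a Bayesian control problem with bounded input and a gain of unknown sign, and Rantzer [8] studies minimax dual control. Closest in spirit is the work of Riou, Honda and Sugiyama [9], who obtain a tight Pareto-type bound on the probability of ruin for bandits with rewards in $\{-1,0,1\}$. In our problem the inputs are linked through an unknown gain, and the plants form an unbounded continuum. We know of no earlier description of the attainable tail rates in this setting.

This paper makes three contributions.

Firstly, we characterize all attainable tail rates for scalar plants, under the disturbance assumption A1 below (Theorem 1). In the Gaussian setting of [1], the characterization reduces to one inequality for each pair of gains of opposite sign (Theorem 2).

Secondly, in the same Gaussian setting, we show that the controller of [1] attains at most a quarter of the known-parameter rate on every marginally stable plant (Theorem 3). A single controller attains half of that rate on all of them.

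Thirdly, we consider the non-Gaussian disturbances raised in the conclusion of [1]. Among those satisfying A1, the Gaussian is the worst case for learning the direction. For weak actuators, the loss is determined by the Fisher information (Theorem 4).

Several tools are borrowed. Our criterion is an exponentially tilted Hellinger transform [10]. Sufficiency uses Blackwell's half-space argument [11], implemented by exponential weights [12], with likelihoods biased by the objective in the spirit of [13]. The proof of Theorem 3 lets the data imitate a wrong model for a while, as Fan and Glynn do for bandit algorithms [14].

*Notation.* We set $\operatorname{sgn}(0)=1$ and $\operatorname{sat}_D(x)=\max(-D,\min(D,x))$. Logarithms are natural. We write $\mathbb E[Y;F]$ for the expectation of $Y$ times the indicator of the event $F$.

## II. Problem Setup

Consider the system
$$X_{t+1}=aX_t+bU_t+\sigma W_t,\qquad X_0=x_0, \tag{1}$$
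with unknown parameter $\theta=(a,b,\sigma)$. We assume the following.

**A1.** The $W_t$ are i.i.d. with a known density $p$ that has unit variance and is even, continuous and strictly positive. Moreover, $\sup_w e^{c|w|}p(w)<\infty$ for every $c>0$.

**A2.** $|a|\le1$, $b\ne0$ and $\sigma>0$.

The setting of [1] is the case where $p$ is standard Gaussian.

A *policy* $\pi$ chooses $U_t\in\mathcal U:=[-U_{\max},U_{\max}]$ measurably from $(X_0,\dots,X_t,U_0,\dots,U_{t-1})$, possibly at random. Its *tail exponent* at $\theta$ is
$$\lambda^\pi(\theta):=\sup\Big\{\lambda\ge0:\ \sup_t\mathbb E_\theta\, e^{\lambda|X_t|}<\infty\Big\}.$$
Equivalently, it is the supremum of the $\lambda$ for which $\sup_tP_\theta(|X_t|>r)=O(e^{-\lambda r})$. A positive exponent implies mean square boundedness.

*Remark.* If $|a|<1$, then $|X_t|$ is at most a constant plus $\sigma\sum_{k<t}|a|^k|W_{t-1-k}|$. By Jensen's inequality and A1, every policy then has infinite exponent. We therefore work on
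$$\Theta:=\{-1,1\}\times(\mathbb R\setminus\{0\})\times(0,\infty).$$

A *profile* is any function $f:\Theta\to[0,\infty)$, with no regularity assumed. It is *attainable* if one policy satisfies $\lambda^\pi(\theta)\ge f(\theta)$ for all $\theta\in\Theta$. Prior knowledge that $\theta$ lies in a given set is modelled by taking $f=0$ outside that set. Our goal is to find all attainable profiles. All results hold for every $x_0$.

## III. Method and Main Results

The density of the increment $X_{t+1}-aX_t$ under input $u$ is
$$p_\theta(y\mid u):=\sigma^{-1}p\big((y-bu)/\sigma\big).$$
A *mixture* is a finitely supported probability $\alpha$ on $\Theta$ such that $a$ is constant on its support. Write $\langle\alpha,f\rangle=\sum_\theta\alpha(\theta)f(\theta)$, and define
$$Z(\alpha,\lambda,u):=\int e^{\lambda y}\prod_\theta p_\theta(y\mid u)^{\alpha(\theta)}\,dy .$$
An input makes $Z$ small either by pushing the state down or by making the plants in the mixture disagree.

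Our controller is Algorithm 1. It works in blocks, and in each block it calls a *rule*. A rule is specified by positive functions $g_1,\dots,g_n$ and a number $\gamma>0$. Given earlier pairs $(u_l,y_l)$, it forms probability weights $w_k$ and returns $u_k$, where
$$w_k(i)\propto\prod_{l<k}g_i(y_l\mid u_l)^{\gamma},\qquad u_k=\min\ \operatorname*{arg\,min}_{u\in\mathcal U}\int\prod_i g_i(y\mid u)^{w_k(i)}\,dy. \tag{2}$$
The rules $\mathcal R(a,N)$ are constructed from $f$ and $p$ in Lemma 6.

> **Algorithm 1** (time is counted from the start of the current block)
>
> 1. Measure the state $x$ and set $N=\lfloor\sqrt{|x|}\rfloor+1$.
> 2. Apply $U_0=0$, measure $X_1$, and set $\hat a=\operatorname{sgn}(xX_1)$.
> 3. Start a fresh copy of $\mathcal R(\hat a,N)$.
> 4. For $k=1,\dots,N-1$, set $s_k=\hat a^{k+1}\operatorname{sgn}(x)$, apply $U_k=s_ku_k$, and pass $y_k=s_k(X_{k+1}-\hat aX_k)$ to the rule.
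> 5. Return to line 1.

**Theorem 1.** *Suppose A1 holds. A profile $f$ is attainable if and only if*
$$\min_{u\in\mathcal U}Z\big(\alpha,\langle\alpha,f\rangle,u\big)\le1\quad\text{for every mixture }\alpha. \tag{3}$$
*It suffices to check mixtures supported in $\{f>0\}$. When (3) holds, Algorithm 1 attains $f$.*

Let $M(\lambda)=\mathbb Ee^{\lambda W_0}$. Applying Theorem 1 to a single plant shows that the best exponent $\lambda^*(\theta)$ for known parameters is the positive root of
$$\log M(\sigma\lambda)=\lambda|b|U_{\max}.$$
This is the classical Cramér–Lundberg exponent. For Gaussian disturbances, $\lambda^*=2|b|U_{\max}/\sigma^2$.

**Theorem 2.** *Let $p$ be Gaussian and let $\eta(a,b)\ge0$ be any function. The following are equivalent.*

1. *For some fixed $\sigma$, one policy has $\lambda^\pi\ge\eta\lambda^*$ for all $a=\pm1$ and $b\neq0$.*
2. *One policy has $\lambda^\pi\ge\eta\lambda^*$ on all of $\Theta$.*
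3. *We have $\eta\le1$ and, for $a=\pm1$ and all $b_1,b_2>0$,*
$$\eta(a,b_1)+\eta(a,-b_2)\le\frac{b_1+b_2}{2\sqrt{b_1b_2}}=\cosh\Big(\frac12\log\frac{b_1}{b_2}\Big). \tag{4}$$

Three consequences follow, for each fixed $a$.

- The fractions at $b$ and $-b$ sum to at most one, and $\eta\equiv1/2$ is attainable. A policy that is optimal at $b$ has exponent zero at $-b$.
- Suppose $b$ is known to lie in a set $\mathcal B$. Let $R$ be the infimum of the ratio of the larger to the smaller magnitude, over pairs of opposite sign in $\mathcal B$. The best fraction attainable throughout $\mathcal B$ is $\min\{1,(R^{1/2}+R^{-1/2})/4\}$. Learning is therefore free exactly when $R\ge7+4\sqrt3$.
- If the fractions at $b$ and $-b$ sum to one for every $b$, then $\eta$ is constant on each half-line. Indeed, (4) then gives $|\eta(a,b_1)-\eta(a,b_2)|\le\cosh(\frac12\log(b_1/b_2))-1$, which forces a zero derivative.

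We next consider the controller of [1], namely
$$U_t=\operatorname{sat}_D\big(-\hat a_{t-1}X_t/\hat b_{t-1}\big)+V_t. \tag{5}$$
Here $C,D>0$ satisfy $C+D=U_{\max}$, and the $V_t$ are i.i.d. uniform on $[-C,C]$. The pair $(\hat a_{t-1},\hat b_{t-1})$ is the least-squares fit of $X_{s+1}$ on $(X_s,U_s)$ over $1\le s<t$. An initial guess with nonzero gain is used for $t\le1$.

**Theorem 3.** *Let $p$ be Gaussian. For every $\theta\in\Theta$, every $C,D$ and every initial guess, the policy (5) satisfies*
$$\frac{\lambda^\pi(\theta)}{\lambda^*(\theta)}\le\min\Big\{\frac{3D^2+C^2}{12D(C+D)},\ \frac{D}{C+D}\Big\}\le\frac14 .$$

Finally, we vary the disturbance. Let $\rho(\beta)$ be the largest fraction of $\lambda^*$ attainable at both $(a,b,\sigma)$ and $(a,-b,\sigma)$. By Theorem 1 and scaling, it depends on these parameters only through $\beta=|b|U_{\max}/\sigma$. Let $J=4\int((\sqrt p)')^2$ be the Fisher information of $p$, with $J=\infty$ if $\sqrt p$ has no square-integrable derivative.

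**Theorem 4.** *Suppose A1 holds.*

1. *The profile $\lambda^*/2$ is attainable on all of $\Theta$.*
2. *If $p$ is Gaussian, then $\rho\equiv1/2$. Otherwise $\rho(\beta)>1/2$ for every $\beta$, except possibly at integer multiples of one positive number.*
3. *As $\beta\downarrow0$, $\rho(\beta)\to\min\{1,\sqrt J/2\}$. If $J>4$, then $\rho(\beta)=1$ for all sufficiently small $\beta$.*

## IV. Proof of Main Results

### A. Proof Idea for Theorem 1

Hölder's inequality bounds the exponential moments of several plants from below by an integral against their geometric mixture. If (3) fails, this integral grows geometrically under every policy (Lemma 5).

Exponential weights reverse that inequality, up to a small loss. Along every data sequence, the tilted likelihood of each plant is nearly dominated by a product of geometric mixtures chosen online. Condition (3) supplies an input that makes each factor integrate to less than one (Lemma 6). Longer blocks cover more plants, which removes the need for parameter bounds, and a renewal argument gives uniformity in time (Lemma 7).

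By A1, $Z$ is finite, continuous in $(\lambda,u)$ and convex in $\lambda$. Hölder's inequality and the evenness of $p$ give
$$Z(\alpha,0,u)\le1,\qquad Z(\alpha,-\lambda,u)=Z(\alpha,\lambda,-u). \tag{6}$$

### B. Supporting Results

**Lemma 5.** *For every policy, mixture $\alpha$, profile $f$ and time $t$, with $\bar f=\langle\alpha,f\rangle$,*
$$\prod_\theta\big(\mathbb E_\theta e^{f(\theta)|X_t|}\big)^{\alpha(\theta)}\ge e^{-\bar f|x_0|}\Big(\min_{u\in\mathcal U}Z(\alpha,\bar f,u)\Big)^t .$$

*Proof.* Put $Y_s=X_{s+1}-aX_s$. The law of $(U_s,Y_s)_{s<t}$ has density $\prod_sp_\theta(y_s\mid u_s)$ with respect to the measure $\nu$ formed from the policy's kernels and Lebesgue measure in each $y_s$. Since $a$ is constant on the support of $\alpha$, so is $\nu$.

We have $|X_t|\ge\sum_{s<t}a^{t-1-s}Y_s-|x_0|$. By Hölder's inequality, the left side of the claim is therefore at least
$$e^{-\bar f|x_0|}\int\prod_{s<t}\Big(e^{\bar fa^{t-1-s}y_s}\prod_\theta p_\theta(y_s\mid u_s)^{\alpha(\theta)}\Big)d\nu .$$
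Integrate from the last time step to the first. By (6), each step contributes at least $\min_uZ(\alpha,\bar f,u)$. ∎

**Lemma 6.** *Suppose (3) holds for all mixtures supported in $\{f>0\}$. There are rules $\mathcal R(a,N)$ with the following property. Let $\theta=(a,b,\sigma)$ and $0<\lambda<f(\theta)$, and let each $y_k$ have conditional density $p_\theta(\cdot\mid u_k)$ given the past. Then, for all sufficiently large $N$,*
$$\mathbb E\exp\Big(\lambda\sum_{k=1}^{N-1}y_k\Big)\le e^{-\lambda\sqrt N/f(\theta)} .$$

*Proof.* Fix $a$ and an integer $j\ge2$. Let $K$ be the closure in $\mathbb R^3$ of the set of triples $(b,\sigma,f(a,b,\sigma))$ satisfying
$$|b|\le j,\qquad 1/j\le\sigma\le j,\qquad 1/j\le f(a,b,\sigma)\le j .$$
If $K$ is empty, any rule will do at this level.

*Step 1: a uniform margin.* For $\kappa=(b,\sigma,\ell)\in K$ and $s\in[0,1]$, put
$$q^s_\kappa(y\mid u)=e^{s\ell y}\sigma^{-1}p\big((y-bu)/\sigma\big).$$
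By A1, this is positive, jointly continuous and at most $c_0e^{-|y|}$, for a constant $c_0$ depending on $j$. For a Borel probability $\mu$ on $K$, put
$$F_s(\mu,u)=\int\exp\Big(\int\log q^s_\kappa(y\mid u)\,\mu(d\kappa)\Big)dy .$$
By dominated convergence, $F_s$ is continuous in $(\mu,u)$ for the weak topology.

Finitely supported measures on the original triples are weakly dense. Hence (3) gives $\min_uF_1(\mu,u)\le1$ for every $\mu$. Jensen's inequality gives $F_0\le1$, and $F_s$ is strictly convex in $s$ because $\int\ell\,d\mu>0$.

Now fix $s=1-1/j$ and write $q_\kappa=q^s_\kappa$. It follows that $\min_uF_s(\mu,u)<1$ for every $\mu$. By weak compactness, there is $\delta>0$ such that
$$\min_uF_s(\mu,u)\le e^{-3\delta}\quad\text{for all }\mu .$$

*Step 2: finitely many models.* Choose $r$ with $e^{-3\delta}+2c_0e^{-r}\le e^{-2\delta}$. The function $\log q_\kappa(y\mid u)$ is uniformly continuous on $K\times[-r,r]\times\mathcal U$. We can therefore choose $\kappa_1,\dots,\kappa_n\in K$ so that each $\kappa\in K$ has an index $i$ with $q_\kappa\le e^\delta q_{\kappa_i}$ on $[-r,r]\times\mathcal U$.

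Define $g_i=q_{\kappa_i}$ for $|y|\le r$ and $g_i=c_0e^{-|y|}$ for $|y|>r$. These functions have three properties.

- (a) Each $\kappa\in K$ has an index $i$ with $q_\kappa\le e^\delta g_i$ everywhere.
- (b) There is $L\in(0,\infty)$ with $|\log g_i-\log g_{i'}|\le L$ everywhere, for all $i,i'$.
- (c) For every probability vector $w$, we have $\min_u\int\prod_ig_i(y\mid u)^{w(i)}dy\le e^{-2\delta}$.

*Step 3: exponential weights.* Run (2) with $\gamma=4\delta/L^2$, and write $G_{ki}=\log g_i(y_k\mid u_k)$. By (b) and Hoeffding's lemma,
$$\log\sum_iw_k(i)e^{\gamma G_{ki}}\le\gamma\sum_iw_k(i)G_{ki}+\frac{\gamma^2L^2}{8}.$$
Summed over $k=1,\dots,m$, the left side telescopes to $\log\big(n^{-1}\sum_ie^{\gamma\sum_kG_{ki}}\big)$. Together with (a), this shows that for every $\kappa\in K$ and every data sequence,
$$\prod_{k=1}^mq_\kappa(y_k\mid u_k)\le n^{1/\gamma}e^{3\delta m/2}\prod_{k=1}^m\prod_ig_i(y_k\mid u_k)^{w_k(i)} .$$
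Integrate over $y_m,\dots,y_1$ in turn, using (c). For every $\theta$ whose triple belongs to $K$, we obtain
$$\mathbb E\exp\Big((1-1/j)f(\theta)\sum_{k=1}^my_k\Big)\le n^{1/\gamma}e^{-\delta m/2}. \tag{7}$$

*Step 4: increasing the level.* Choose $N_2<N_3<\cdots$ so that, at level $j$ and for both values of $a$, the right side of (7) with $m=N-1$ is at most $e^{-\sqrt N}$ whenever $N\ge N_j$. Let $\mathcal R(a,N)$ be the level-$j$ rule for $N_j\le N<N_{j+1}$, and any fixed rule for $N<N_2$.

For large $N$, the triple of $\theta$ belongs to $K$ and $\lambda\le(1-1/j)f(\theta)$. The claim then follows from (7) and Jensen's inequality. ∎

**Lemma 7.** *With the rules of Lemma 6, Algorithm 1 attains $f$.*

*Proof.* Fix $\theta$ and $0<\lambda<f(\theta)$. Put $c=\lambda|b|U_{\max}+\log\mathbb Ee^{3\lambda\sigma|W_0|}$, and consider a block started at $x$.

On $\{\hat a=a\}$ we have $y_k=bu_k+\sigma s_kW_k$, which has conditional density $p_\theta(\cdot\mid u_k)$. Also, with $s_0=a\operatorname{sgn}(x)$,
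$$s_{N-1}X_N=|x|+\sigma s_0W_0+\sum_{k=1}^{N-1}y_k .$$
For large $N$, Lemma 6 therefore gives
$$\mathbb E\big[e^{\lambda s_{N-1}X_N};\hat a=a\big]\le e^{\lambda|x|+c-\lambda\sqrt N/f(\theta)} .$$
The same identity gives $\mathbb E[e^{-\lambda s_{N-1}X_N};\hat a=a]\le e^{-\lambda|x|+cN}$.

On $\{\hat a\ne a\}$ we have $\sigma|W_0|\ge|x|$, so
$$|X_N|\le-|x|+2\sigma|W_0|+N|b|U_{\max}+\sigma\sum_{k<N}|W_k| .$$
This event thus contributes at most $e^{-\lambda|x|+cN}$ to $\mathbb Ee^{\lambda|X_N|}$. Since $|x|\ge(N-1)^2$, the three bounds give an $N_0\ge2$ such that
$$\mathbb Ee^{\lambda|X_N|}\le N^{-2}e^{\lambda|x|}\quad\text{whenever }N\ge N_0. \tag{8}$$

Now return to global time, and let $m_t=\mathbb E[e^{\lambda|X_t|};\text{ a block starts at }t]$. Blocks shorter than $N_0$ start from states of magnitude below $N_0^2$. Decomposing according to the length of the preceding block, (8) gives
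$$m_t\le N_0e^{\lambda N_0^2+cN_0}+\sum_{N=N_0}^{t}N^{-2}m_{t-N}\qquad(t\ge1).$$
Since $\sum_{N\ge2}N^{-2}<1$, the sequence $(m_t)$ is bounded.

Finally, if the block containing time $t$ started at $t-k$, then $|X_{t-k}|\ge k^2$. Hence, for $0\le\lambda'<\lambda$,
$$\mathbb Ee^{\lambda'|X_t|}\le\sum_{k=0}^te^{ck-(\lambda-\lambda')k^2}m_{t-k},$$
which is bounded in $t$. Letting $\lambda'$ and $\lambda$ increase to $f(\theta)$ completes the proof. ∎

We also use the main result of [1].

**Proposition 8** ([1, Theorem 1]). *If $p$ is Gaussian and A2 holds, then the policy (5) gives $\sup_t\mathbb EX_t^2<\infty$ for every $x_0$.*

### C. Proof of Theorem 1

Sufficiency is given by Lemmas 6 and 7. Conversely, suppose a policy attains $f$, and apply Lemma 5 to $(1-\epsilon)f$ with $0<\epsilon<1$. The left side is bounded in $t$, so $\min_uZ(\alpha,(1-\epsilon)\langle\alpha,f\rangle,u)\le1$. Letting $\epsilon\downarrow0$ gives (3). ∎

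### D. Proof of Theorem 2

Rescale so that $U_{\max}=1$. Given a mixture $\alpha$, let $\omega=\sum_\theta\alpha(\theta)\sigma^{-2}$. Let $\mathrm E$ and $\mathrm{Var}$ refer to the probability weights $\alpha(\theta)\sigma^{-2}/\omega$. Completing the square gives
$$\log Z(\alpha,\lambda,u)=\frac{\lambda^2}{2\omega}+\lambda u\,\mathrm Eb-\frac\omega2u^2\,\mathrm{Var}\,b-\Delta,$$
where $\Delta=\frac12\big(\log\omega-\sum_\theta\alpha(\theta)\log\sigma^{-2}\big)$. By concavity of the logarithm, $\Delta\ge0$, with equality if $\sigma$ is constant on the support.

For $f=\eta\lambda^*$ we have $\langle\alpha,f\rangle=\omega v$, where $v=2\,\mathrm E[|b|\eta]$. The minimum over $u$ is attained at $u=-\operatorname{sgn}(\mathrm Eb)$ and equals
$$\frac\omega2\Big[(v-|\mathrm Eb|)^2-\mathrm Eb^2\Big]-\Delta .$$
By Theorem 1, statement 1 therefore implies the following condition, which in turn implies statement 2. For each $a$ and every finitely supported law of $b$,
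$$2\,\mathrm E\big[|b|\,\eta(a,b)\big]\le|\mathrm Eb|+\sqrt{\mathrm Eb^2}. \tag{9}$$
Statement 2 clearly implies statement 1, so it remains to show that (9) is equivalent to statement 3.

For a point mass, (9) says $\eta\le1$. For the mean-zero law on $\{b_1,-b_2\}$, it says
$$\frac{2b_1b_2}{b_1+b_2}\big(\eta(a,b_1)+\eta(a,-b_2)\big)\le\sqrt{b_1b_2},$$
which is (4).

Conversely, take any finitely supported law on $\mathbb R\setminus\{0\}$. Pair positive with negative mass, in mean-zero proportions, until one side is exhausted. This writes the law as a convex combination of mean-zero two-point laws and point masses of one common sign. On this combination, both the left side of (9) and $|\mathrm Eb|$ are linear, while $\sqrt{\mathrm Eb^2}$ is concave. So (9) follows from the two special cases. ∎

### E. Proof of Theorem 3

The substitution $(X_t,U_t)\mapsto(a^tX_t,\ a^{t+1}\operatorname{sgn}(b)U_t)$ preserves the form of (5), up to a change of the initial guess. We may thus assume $a=1$ and $b>0$. Let $\lambda>0$ satisfy $\sup_t\mathbb Ee^{\lambda|X_t|}<\infty$.

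Since $X_{t+1}\ge X_t-bD+bV_t+\sigma W_t$ and $\mathbb Ee^{\lambda bV_t}\ge1$, we have
$$\mathbb Ee^{\lambda X_t}\ge\exp\big(\lambda x_0+t(\lambda^2\sigma^2/2-\lambda bD)\big).$$
Hence $\lambda\le2bD/\sigma^2$, which is the bound $D/(C+D)$.

For the other bound, we let the data imitate the gain $-b$ and then let the state escape. The escape is largely absorbed by the estimate of $a$, so the estimate of $b$ recovers slowly.

*Step 1: an alternative law.* Fix $\epsilon\in(0,1)$ and let $I\to\infty$. Put
$$\tau=\min\Big\{t:\sum_{s=1}^{t-1}U_s^2\ge I\Big\},\qquad T=\Big\lfloor\frac{4(1-\epsilon)I}{D^2}\Big\rfloor,\qquad H=\Big\lceil\frac{4I}{C^2}\Big\rceil+T .$$
Let $Q$ be the law obtained by running (5) on
$$X_{t+1}=X_t+bU_t+d_t+\sigma W_t .$$
Here $d_t=-2bU_t$ for $t<\tau$, $d_t=b(D-U_t)$ for $\tau\le t<\tau+T$, and $d_t=0$ afterwards. Thus the plant has gain $-b$ before $\tau$. For the next $T$ steps, its increments are $bD+\sigma W_t$.

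Let $\mathcal E$ be the event on which the following all hold.

- $\tau\le H-T$.
- $\sum_{t\le\tau}X_t^2\le I^{1.1}$ and $\sum_{t<H}W_t^2\le2H$.
- All partial sums up to time $H$ of $W_t$, $U_tW_t$, $d_tW_t$, $V_t$ and $V_t^2-C^2/3$ have magnitude at most $I^{0.6}$.

Then $Q(\mathcal E)\to1$. For the first item, $U_t^2$ is bounded and has conditional mean at least $C^2/3$. The second follows from Proposition 8 for the gain $-b$, Markov's inequality and the law of large numbers. The third follows from Doob's maximal inequality.

All estimates below are uniform on $\mathcal E$. In particular,
$$X_{\tau+k}=bDk+O(I^{0.6})\qquad(0\le k\le T). \tag{10}$$

*Step 2: the controller keeps the wrong sign.* Let $k_0=\lceil I^{0.8}\rceil$. We claim that, for large $I$,
$$U_{\tau+k}=D+V_{\tau+k}\qquad(k_0\le k<T).$$
Fix such a $k$ and assume the claim for all indices in $[k_0,k)$. Write $Y_s=X_{s+1}-X_s$, and let sums run over $1\le s<\tau+k$. Then
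$$\sum X_s^2=\tfrac13b^2D^2k^3(1+o(1)),\qquad \sum X_sY_s=\tfrac12b^2D^2k^2(1+o(1)),$$
$$\sum X_sU_s=\tfrac12bD^2k^2+O(k_0^2)+o(k^2),\qquad \sum U_sY_s=-bI+bD^2k+o(I).$$

The first estimate follows from (10). The second uses $2\sum X_sY_s=X_{\tau+k}^2-X_1^2-\sum Y_s^2$ and $\sum Y_s^2=O(I)$. In the third, times before $\tau$ contribute $O(I^{1.05})$ by Cauchy–Schwarz, and $\sum_{l<k}lV_{\tau+l}=O(kI^{0.6})$ by summation by parts. The fourth uses $\sum_{s=1}^{\tau-1}U_s^2=I+O(1)$.

Put $\zeta=\sum X_sU_s/\sum X_s^2$, so that $\zeta=O(1/k)$. The normal equations give
$$\hat b=\frac{\sum U_sY_s-\zeta\sum X_sY_s}{\sum(U_s-\zeta X_s)^2},\qquad \hat a=1+\frac{\sum X_sY_s}{\sum X_s^2}-\zeta\hat b .$$
Keeping only the times before $\tau$, the denominator of $\hat b$ is at least $(\sqrt I-|\zeta|I^{0.55})^2=I(1-o(1))$. Its numerator equals
$$-bI+bD^2k-\tfrac34bD^2k+o(I).$$
By the choice of $T$, this lies in $[-2bI,-\epsilon bI/2]$ for large $I$.

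Hence $-3b\le\hat b<0$ and $\hat a=1+o(1)$, so $-\hat a/\hat b\ge1/(4b)$. By (10), the first term of (5) saturates at $+D$. This proves the claim.

*Step 3: change of measure.* Let $P$ be the true law up to time $H$. By Step 2, on $\mathcal E$,
$$\log\frac{dQ}{dP}=\sum_{t<H}\Big(\frac{d_t^2}{2\sigma^2}+\frac{d_tW_t}{\sigma}\Big)=\frac{b^2}{\sigma^2}\Big(2I+\frac{C^2T}{6}\Big)+o(I).$$
Together with (10), this yields
$$\sum_{t\le H}\mathbb E_Pe^{\lambda|X_t|}\ge Q(\mathcal E)\exp\Big(\lambda bDT-\frac{b^2}{\sigma^2}\Big(2I+\frac{C^2T}{6}\Big)-o(I)\Big).$$
The left side is $O(I)$. Letting $I\to\infty$ and then $\epsilon\downarrow0$ gives
$$\lambda\le\frac{b\,(3D^2+C^2)}{6D\sigma^2}.$$
Dividing by $\lambda^*=2b(C+D)/\sigma^2$ gives the first bound of the theorem.

The first bound is at most $1/4$ when $C\le3D$, and the second is at most $1/4$ when $C\ge3D$. ∎

### F. Proof of Theorem 4

*Part 1.* Given a mixture, let $L_+$ and $L_-$ be the sums of $\alpha(\theta)\lambda^*(\theta)$ over $b>0$ and over $b<0$. By symmetry, assume $L_+\ge L_-$, and take $u=-U_{\max}$. Hölder's inequality gives
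$$Z(\alpha,L_+,u)\le\prod_{\theta:\,b>0}\Big(\int e^{\lambda^*(\theta)y}p_\theta(y\mid u)\,dy\Big)^{\alpha(\theta)}=1 .$$
By (6) and convexity, $Z(\alpha,\frac12(L_++L_-),u)\le1$. This is (3) for $f=\lambda^*/2$.

*Reduction for parts 2 and 3.* Rescale so that $\sigma=U_{\max}=1$ and $b=\beta$. Define
$$\Phi_c(\lambda)=\int e^{\lambda y}\sqrt{p(y-c)\,p(y+c)}\,dy .$$
By Theorem 1, an exponent $\lambda\in[0,\lambda^*]$ is attainable at both $\pm\beta$

- only if $\min_{0\le c\le\beta}\Phi_c(\lambda)\le1$, and
- whenever $\Phi_\beta(\lambda)\le1$.

The first statement is (3) for equal weights. For the second, suppose the mixture gives weight $s\ge1/2$ to $+\beta$, and take $u=-1$. Then $Z$ is convex in $s$ and at most one at $s=1/2$ and at $s=1$. The case $s\le1/2$ is symmetric.

*Part 2.* The Gaussian case follows from Theorem 2. In general, Cauchy–Schwarz gives
$$\Phi_\beta(\lambda^*/2)^2\le\int e^{\lambda^*y}p(y+\beta)\,dy\int p(y-\beta)\,dy=1 .$$
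If this inequality is strict, then $\rho(\beta)>1/2$ by continuity. Otherwise $e^{\lambda^*y}p(y+\beta)=p(y-\beta)$ for all $y$, which says that
$$\psi(y)=\log p(y)+\frac{\lambda^*}{4\beta}y^2$$
has period $2\beta$. In that case $\lambda^*/(4\beta)=-\lim_{y\to\infty}y^{-2}\log p(y)$, so the same function $\psi$ arises for every such $\beta$.

If $p$ is not Gaussian, then $\psi$ is continuous and nonconstant. Its periods are therefore the integer multiples of one number.

*Part 3.* Since $\log M(\lambda)=\lambda^2/2+O(\lambda^4)$, we have $\lambda^*=(2+o(1))\beta$. Put
$$\chi_c(y)=\big(\sqrt{p(y-c)}-\sqrt{p(y+c)}\big)^2,\qquad h(c)=\int\chi_c(y)\,dy .$$
Then
$$\Phi_c(\lambda)=\cosh(\lambda c)M(\lambda)-\tfrac12\int e^{\lambda y}\chi_c(y)\,dy .$$

Fix $r>0$ and take $\lambda=r\beta$. On $|y|\le\beta^{-1/2}$ we have $e^{\lambda y}=1+o(1)$, and by A1 the remaining $y$ contribute $o(\beta^2)$. Hence, uniformly in $0\le c\le\beta$,
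$$\Phi_c(r\beta)=1+\tfrac12r^2\beta^2-\tfrac12(1+o(1))h(c)+o(\beta^2).$$

Let $\varphi$ be the unitary Fourier transform of $\sqrt p$. By Plancherel's theorem,
$$h(c)=4\int\sin^2(c\xi)|\varphi(\xi)|^2d\xi,\qquad J=4\int\xi^2|\varphi(\xi)|^2d\xi .$$
So $h(c)\le Jc^2$, and $h(\beta)/\beta^2\to J$ by Fatou's lemma.

For small $\beta$, it follows that $\Phi_\beta(r\beta)<1$ if $r<\sqrt J$, and that $\min_{c\le\beta}\Phi_c(r\beta)>1$ if $r>\sqrt J$. The reduction above gives the stated limit.

If $J>4$, take $2<r<\sqrt J$. For small $\beta$ we have $\lambda^*<r\beta$, so convexity in $\lambda$ gives $\Phi_\beta(\lambda^*)\le1$. Hence $\rho(\beta)=1$. ∎

## V. Numerical Examples

The table evaluates our formulas on the two marginally stable Gaussian systems simulated in [1], where $U_{\max}=1$ and $C=0.1$. The entries are tail exponents computed from the theorems.

| $(a,b,\sigma)$ | Known parameters | Algorithm 1 with $f=\lambda^*/2$ | Controller (5) |
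|---|---|---|---|
| $(-1,\,2,\,2)$ | $1$ | $1/2$ | at most $0.226$ |
| $(1,\,0.5,\,1.5)$ | $4/9$ | $2/9$ | at most $0.101$ |

Prior information about magnitudes helps even when the sign is unknown. If $b\in\{1,-R\}$, the best fraction attainable at both gains is $1/2$ for $R=1$, $5/8$ for $R=4$ and $5/6$ for $R=9$. It equals one for $R\ge7+4\sqrt3\approx13.93$.

## VI. Conclusion

For scalar input-constrained systems with disturbances satisfying A1, we found every profile of tail exponents that an adaptive controller can attain. In the Gaussian setting of [1], the only constraints beyond the known-parameter limit are the inequalities (4). One controller has at least twice the exponent of the least-squares scheme on every marginally stable plant, whatever excitation level that scheme uses.

These results concern exponents. Algorithm 1 is designed to prove attainability, and we have not optimized its prefactors or its computational cost. Theorem 3 is an upper bound, and we have not determined the exact exponent of (5). The corresponding characterization for vector states with an unknown state matrix is also not addressed here.
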